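# Global Solution of the Gaussian Bilinear Matrix Inequality Eigenvalue Problem without Branching

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bilinear Matrix Inequality Eigenvalue Problem (BMIEP) asks for the minimum, over a box, of the largest eigenvalue of a biaffine $k\times k$ matrix in $N$ variables. It is NP-hard and is usually solved by branching. Fukuda and Kojima tested branch-and-cut on dense random instances and left open the convexification of the semidefinite constraint together with the bilinear terms.

This article treats the Gaussian version of their instances, on boxes with a regularity property that their random boxes have. Three statements are proved, each with probability tending to one. If $k$ is proportional to $N$, a semidefinite relaxation of polynomial size becomes exact after four cuts, so the global optimum is computed and certified without branching. In the same range, closing the gap exactly with cuts for the bilinear terms alone requires exponentially many subproblems. If $k$ is polynomially bounded and at least a large constant times $\sqrt N$, a sequence of semidefinite programs converges linearly to the global minimizer, without a certificate, even after an adversarial change of the data of small constant relative size.

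**Keywords:** Bilinear Matrix Inequality, Exact Convex Relaxation, Cutting Planes, Random Matrices.

## 1 Introduction

Controller design under structural or robustness requirements leads to *Bilinear Matrix Inequalities* (BMIs), whose feasibility is NP-hard to decide [17]. The standard methods with global guarantees either subdivide the domain or climb a hierarchy of *Semidefinite Programs* (SDPs) of growing order. This paper shows that dense Gaussian problems with large matrices need neither.

Given symmetric $k\times k$ matrices $B_{ij}$, the *BMI Eigenvalue Problem* is

$$\lambda^*=\min_{z=(x,y)\in\mathcal H}f(z),\qquad f(z)=\lambda_{\max}[B(x,y)],\qquad B(x,y)=\sum_{i=0}^n\sum_{j=0}^m x_iy_jB_{ij}.\tag{1}$$

Here $\mathcal H=X\times Y\subset\mathbb R^{n+1}\times\mathbb R^{m+1}$. The coordinates $x_0,y_0$ are fixed at $1$, and each of the other $N=n+m$ coordinates ranges over a compact interval of positive length.

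We first recall the related work. Goh, Safonov and Papavassilopoulos [8] gave a branch-and-bound algorithm for (1), and Fujioka and Hoshijima [6] strengthened its bounds. Fukuda and Kojima [7] identified the convex hull of the bilinear terms with a correlation polytope and derived cuts from it. Their main tests were dense random problems with $n=m$ and $k=4n$. Their Remark 2.6 points out that these cuts ignore the semidefinite constraint, and it leaves the convexification of the whole feasible region open.

Kojima [13], Henrion and Lasserre [9], and Scherer and Hol [16] later constructed convergent hierarchies for polynomial matrix inequalities. Huang and Nie [11] proved finite convergence under standard optimality conditions, but their result does not bound the order. Penalized relaxations of BMIs were studied in [12].

For random data, Burer and Ye [2] proved exactness of the basic SDP relaxation for quadratic programs with far fewer constraints than variables. Dey, Dubey and Molinaro [4] analyzed branch-and-bound on integer programs with a fixed number of constraints. Gaussian *linear* matrix inequalities were studied in [1]. We know of no published polynomial-size guarantee for the exact optimum of a random BMIEP.

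Our results concern independent Gaussian matrices $B_{ij}$ and the regular boxes of Definition 4.1. No solution is planted. The main result, Theorem 4.2, is that for $k$ proportional to $N$ the second-order moment relaxation, with four quadratic cuts, is exact with high probability. Theorem 4.3 shows that use of the semidefinite constraint is essential for this. Theorem 4.4 finds the global minimizer, without certifying it, down to $k$ of order $\sqrt N$.

Section 2 introduces the relaxation and a local step, and Section 3 describes the algorithms. Section 4 states the results on random problems, and Section 5 discusses their limits. The proofs are in the Appendix.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$, $\lVert M\rVert$, $\lVert M\rVert_F$ | Euclidean, operator and Frobenius norms |
| $\langle M,M'\rangle$ | $\operatorname{tr}M^TM'$ |
| $\mathcal Z$ | positive semidefinite $k\times k$ matrices of trace one |
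| $B(W)$ | $\sum_{ij}W_{ij}B_{ij}$, so that $B(z)=B(x,y)=B(xy^T)$ |
| $p,q$ | points of least norm of $X,Y$ |
| $z^0$, $\mathcal H_0$ | $(p,q)$ and $\{z\in\mathcal H:f(z)\le f(z^0)\}$ |

Dividing $X$ by $|p|$ and $Y$ by $|q|$ only rescales the objective. We do so once and assume $|p|=|q|=1$ from now on.

## 2 Preliminaries

### 2.1 Convex Relaxations of the BMIEP

On a subbox $\mathcal H'$, the strongest bound obtainable from inequalities valid for the bilinear terms alone is

$$h(\mathcal H')=\min\big\{\lambda_{\max}[B(W)]:W\in\operatorname{conv}\{xy^T:(x,y)\in\mathcal H'\}\big\}.$$

It dominates every relaxation used in [7].

We use instead the second-order relaxation of [9, 13, 16], with products of bounds and one ball constraint. The *bound factors* are the $2N$ affine functions $x_i-\underline x_i$, $\overline x_i-x_i$, $y_j-\underline y_j$, $\overline y_j-y_j$ that define $\mathcal H$.

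**Definition 2.1** *$\mathcal R(\lambda,R)$ is the set of linear functionals $\mathcal L$ on polynomials of degree at most four in the $N$ variables such that $\mathcal L1=1$ and:*

- *(L1) $\mathcal L\phi^2\ge0$ whenever $\deg\phi\le2$;*
- *(L2) $\mathcal L(\psi\phi^2)\ge0$ whenever $\phi$ is affine and $\psi$ is either a product of two bound factors or $R-|z-z^0|^2$;*
- *(L3) $\mathcal L\big(\phi^T(\lambda I-B(z))\phi\big)\ge0$ for every vector $\phi$ of $k$ affine functions.*

For fixed $\lambda$ and $R$, this is a system of linear matrix inequalities of polynomial size in $O(N^4)$ unknowns. The set grows with $\lambda$. It contains evaluation at every $z\in\mathcal H$ with $f(z)\le\lambda$ and $|z-z^0|^2\le R$.

An affine function that is nonnegative on $\mathcal H$ is a nonnegative combination of bound factors. Hence (L2) also holds when $\psi$ is such a function or a product of two of them. In particular, $\mathcal Lz\in\mathcal H$.

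### 2.2 Approximations of Stationary Points

**Definition 2.2** *A point $z\in\mathcal H$ is $\epsilon$-stationary, with multiplier $Z\in\mathcal Z$, if $\langle Z,B(z)\rangle\ge f(z)-\epsilon^2$ and, for all $(x',y')\in\mathcal H$,*

$$\langle Z,B(x'-x,y)\rangle\ge-\epsilon|x'-x|,\qquad \langle Z,B(x,y'-y)\rangle\ge-\epsilon|y'-y|.$$

*It is stationary if this holds with $\epsilon=0$.*

Put $L=1+(\sum_{ij}\|B_{ij}\|^2)^{1/2}$, so that $\|B(x,y)\|\le L|x||y|$ for all vectors $x,y$. The prox-linear step (see [5]) is the SDP

$$z^+=\arg\min_{z'\in\mathcal H}\ \lambda_{\max}[B(x',y)+B(x,y')-B(x,y)]+L|z'-z|^2.\tag{2}$$

**Proposition 2.3** *Let $\sigma=|z^+-z|$. Then $f(z^+)\le f(z)-L\sigma^2/2$, and $z^+$ is $3L\sigma$-stationary. In particular, every global minimizer is stationary.*

*Proof:* The matrix in (2) differs from $B(z')$ by $B(x'-x,y'-y)$, whose norm is at most $L|z'-z|^2/2$. Comparison with $z'=z$ gives the decrease.

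By the minimax theorem, (2) has a saddle point $(z^+,Z)$ with $Z\in\mathcal Z$. It satisfies $\langle Z,B(z^+)\rangle\ge f(z^+)-L\sigma^2$ and

$$\langle Z,B(x'-x^+,y)\rangle+2L(x^+-x)^T(x'-x^+)\ge0\qquad(x'\in X).$$

Replacing $y$ by $y^+$ changes the left side by at most $L\sigma|x'-x^+|$. The condition for $y'$ follows in the same way. ∎

## 3 Algorithms for the BMIEP

The first algorithm computes each cut from the preceding relaxation, in the spirit of the successive relaxations of Kojima and Tunçel [14]. It then bisects on $\lambda$.

**Algorithm 3.1: Four Cuts**

0. Let $0<\epsilon<1$ and $R_0=\max_{\mathcal H}|z-z^0|^2$.
1. For $j=0,1,2,3$, set $R_{j+1}=\sup\{\mathcal L|z-z^0|^2:\mathcal L\in\mathcal R(f(z^0),R_j)\}$.
2. Set $LB=-L\max_{\mathcal H}|x||y|$, $\lambda^+=f(z^0)$ and $\hat z=z^0$.
3. If $f(\hat z)-LB\le\epsilon$, return $\hat z$ and $LB$.
4. Let $\lambda=(LB+\lambda^+)/2$. If $\mathcal R(\lambda,R_4)$ is empty, set $LB=\lambda$. Otherwise take any $\mathcal L$ in it and set $\lambda^+=\lambda$, $\hat z=\mathcal Lz$. Go to 3.

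By induction, every cut $|z-z^0|^2\le R_j$ is valid on $\mathcal H_0$. Thus $\mathcal R(\lambda,R_4)$ is nonempty for $\lambda\ge\lambda^*$, and $LB\le\lambda^*$ throughout. A returned point is therefore certified to be $\epsilon$-optimal on *every* instance. Randomness is needed only to show that the algorithm stops.

**Algorithm 3.2: Sequential SDPs** Starting at $z^0$, compute $z^{j+1}=(z^j)^+$ by (2).

Unlike the alternating method used in [7, 8], this method moves both groups of variables in one SDP.

## 4 Randomly Generated Problems

A *GOE matrix* is a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent centered Gaussians. The variance is $2/k$ on the diagonal and $1/k$ elsewhere. Let $G_{ij}$ $(0\le i\le n,\ 0\le j\le m)$ be independent GOE matrices, and define $G(x,y)$ and $G(W)$ as for $B$.

**Definition 4.1** *Let $D\ge1$. The normalized box $\mathcal H$ is $D$-regular if:*

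- *$|x|,|y|\le D$ on $\mathcal H$;*
- *there are sets $F_x,F_y$, of at least $N/D$ coordinates of $x$ and of $y$ respectively, whose intervals contain $[-1/(D\sqrt N),1/(D\sqrt N)]$.*

Suppose that $n=m$ and that, following [7], the endpoints of each interval are drawn from $[-50,50]$, independently and uniformly. An interval contains $[-25,25]$ with probability $1/8$, and it misses $(-25,25)$ with probability $1/8$. Hence the normalized box is $20$-regular with probability tending to one. The choice $k=4n$ of [7] is $k=2N$.

Below, $D$ is fixed and $K_0$ depends only on $D$. *With high probability* means with probability tending to one as $N\to\infty$, uniformly over the admissible $k$ and the nonrandom $D$-regular boxes.

**Theorem 4.2** *Let $\mathcal H$ be $D$-regular, $N/D\le k\le DN$ and $B_{ij}=G_{ij}$. With high probability, the BMIEP has a unique minimizer $z^*$, and*

$$\mathcal R(\lambda,R_4)\ne\emptyset\iff\lambda\ge\lambda^*.$$

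*On the same event, every $\mathcal L\in\mathcal R(\lambda,R_4)$ satisfies*

$$\mathcal L|z-z^*|^2\le(\log N)^{K_0}(\lambda-\lambda^*),$$

*and Algorithm 3.1 stops after at most $K_0\log(N/\epsilon)$ SDPs of polynomial size, for every $\epsilon\in(0,1)$.*

Even all the facets of the correlation polytope cannot replace (L3).

**Theorem 4.3** *Under the assumptions of Theorem 4.2, with high probability every finite cover of $\mathcal H$ by closed subboxes $\mathcal H'$ with $h(\mathcal H')\ge\lambda^*$ has at least $2^{N/(4D)}$ members.*

Finding the minimizer is possible in a much wider range.

**Theorem 4.4** *Let $\mathcal H$ be $D$-regular and $K_0\sqrt N\le k\le N^D$. With high probability, the following holds simultaneously for all symmetric data $B_{ij}$ such that*

$$\|B(x,y)-G(x,y)\|\le|x||y|/K_0\quad\text{for all vectors }x,y.$$

*The set $\mathcal H_0$ contains exactly one stationary point, which is the unique global minimizer. Algorithm 3.2 satisfies*

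$$f(z^j)-\lambda^*\le\Big(1-\frac1{K_0L}\Big)^j\big(f(z^0)-\lambda^*\big),\qquad L\le K_0N^{5/4}.$$

**Remark 4.5** Theorems 4.2 and 4.4 share one mechanism. Stationarity forces the multiplier $Z$ to spread over many eigenvectors, and averaging over them makes the indefinite bilinear term small. The curvature of the semidefinite constraint is not reduced by this averaging, so it prevails. In the range of Theorem 4.2, Lemma A.5 shows that the optimal eigenvalue has multiplicity at least $N^{2/5}/K_0$.

## 5 Concluding Remarks

For Gaussian BMIEPs on regular boxes with $k$ proportional to $N$, the purpose of Remark 2.6 of [7] is achieved at polynomial size. A relaxation that uses the semidefinite constraint gives the optimal value and the minimizer. This does not describe the convex hull for arbitrary data.

The results have the following limits.

- The entries are Gaussian, whereas those in [7] are uniform. The proofs use rotation invariance.
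- The statements are asymptotic, with constants that give no guarantee at the sizes tested in [7].
- Complexity is counted in SDPs, and Theorem 4.3 concerns zero tolerance.
- We do not determine whether the minimizer can be certified efficiently when $\sqrt N\ll k\ll N$.

## A Appendix

Throughout, $\mathcal H$ is $D$-regular, $k\le N^D$ and $N$ is large. We fix a nonrandom $t$ and consider data such that

$$\max\{(N/k^2)^{2/5},k^{-1/2}\}\le t\le t_0,\qquad\|B(x,y)-G(x,y)\|\le t|x||y|\quad\text{for all }x,y.\tag{3}$$

The letter $K$ denotes constants that depend only on $D$ and may change from line to line. The constant $t_0>0$ is chosen last, small in terms of these. We write $\lesssim$ for an inequality up to a factor $(\log N)^K$.

We use the following known facts.

- **(G1)** [15] A function of independent GOE matrices that is $c$-Lipschitz for the joint Frobenius norm deviates from its mean, or from its median, by more than $\tau$ with probability at most $2\exp(-k\tau^2/(4c^2))$.
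- **(G2)** [15, 19] Let $\mathbf g$ be a standard Gaussian $i\times j$ matrix, $i\ge j$. With probability at least $1-2e^{-\tau^2/2}$, its singular values lie within $\sqrt j+\tau$ of $\sqrt i$. Also, $\mathbb E\|U\mathbf gU'\|\le\|U\|\|U'\|_F+\|U\|_F\|U'\|$.
- **(G3)** [18, with symmetrization] Independent centered random matrices $Y_l$ of dimensions at most $N^K$ satisfy $\mathbb E\|\sum Y_l\|\le K\sqrt{\log N}\,(\sum\mathbb E\|Y_l\|^2)^{1/2}$.
- **(G4)** [3] The $(n+1)\times(m+1)$ matrices of rank at most three and Frobenius norm one have an $\epsilon$-net of size at most $(9/\epsilon)^{3(N+3)}$.
- **(G5)** By rigidity [20], with high probability the eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of a GOE matrix lie in $[-2.1,2.1]$ and satisfy $\lambda_1\ge1.9$ and
$$K^{-1}(j/k)^{2/3}\le\lambda_1-\lambda_j\le K(j/k)^{2/3}\qquad(k^{1/4}\le j\le k).$$

### A.1 Gaussian Estimates

Write $x=\alpha p+u$ and $y=\beta q+v$, with $u\perp p$ and $v\perp q$. Since $p,q$ have least norm, $1\le\alpha,\beta\le D$ on $\mathcal H$. They vanish on $F_x,F_y$, so we may choose orthonormal bases of $p^\perp,q^\perp$ that contain those coordinate vectors. Then $w=(u,v)\in\mathbb R^N$ and

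$$G(x,y)=\alpha\beta A+H(\beta u,\alpha v)+C(uv^T),$$

where $H(w)=\sum_lw_lH_l$ and $C(W)=\sum_{ij}W_{ij}C_{ij}$. The matrices $A,H_l,C_{ij}$ are independent GOE matrices.

We assume that $A$ satisfies (G5) and work in its ordered eigenbasis. Conditionally on $A$, the other matrices remain independent GOE matrices. Let $P_r$ project onto the first $r$ coordinates, and put $P_r^\perp=I-P_r$ and $P=P_{\lfloor k/100\rfloor}$.

For $Z\in\mathcal Z$, define $\theta(Z)$, $\xi(Z)$ and a matrix $E_Z$ by

$$\theta(Z)=t+\lambda_1-\langle Z,A\rangle,\qquad\xi(Z)=\sqrt{N/k}\,\|Z\|_F,$$
$$\langle Z,B(x,y)\rangle=\alpha\beta\langle Z,A\rangle+x^TE_Zy.\tag{4}$$

Since $|p^TE_Zq|\le t$, we have

$$|x^TE_Zy|\le t+K\|E_Z\|\,|z-z^0|\qquad(z\in\mathcal H).\tag{5}$$

**Lemma A.1** *(i) With high probability, $\|E_Z\|\le K(\sqrt{\theta(Z)}+\xi(Z))$ for all $Z\in\mathcal Z$.*

*(ii) Let $G_1,\dots,G_j$ be a fixed selection of distinct matrices among the $H_l$ and the $C_{ij}$. With conditional probability at least $1-K(\log N)^2e^{-j/64}$,*

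$$\frac1j\sum_{l=1}^j|\langle Z,G_l\rangle|\ge\frac{\|Z\|_F}{2\sqrt k}-K\sqrt{\theta(Z)/j}\quad\text{for all }Z\in\mathcal Z.$$

*Proof:* Divide $\mathcal Z$ into at most $K(\log N)^2$ classes on which $\theta_0/2<\theta(Z)\le\theta_0$ and $\varphi/2<\|Z\|_F\le\varphi$. Fix a class and let $\Lambda=(\theta_0+\lambda_1)I-A$. On the class, $\langle Z,\Lambda\rangle\le2\theta_0$. By (G5) and (3),

$$\operatorname{tr}\Lambda^{-1}\le k^{1/4}/t+K\sum_{i\le k}(k/i)^{2/3}\le Kk.$$

For a GOE matrix $G'$ independent of $A$, (G2) therefore gives

$$\mathbb E\sup_Z|\langle Z,G'\rangle|\le2\theta_0\,\mathbb E\|\Lambda^{-1/2}G'\Lambda^{-1/2}\|\le K\sqrt{\theta_0}.\tag{6}$$

For fixed unit vectors $x,y$, the matrix $G(x,y)-\alpha\beta A$ is such a $G'$ multiplied by a number in $[0,1]$. By (G1), the supremum in (6) exceeds its mean by $K\varphi\sqrt{N/k}$ with probability at most $2e^{-K^2N/4}$. Take a union bound over the classes and over $1/4$-nets of the two spheres, which contain at most $9^{N+2}$ pairs. The perturbation in (3) adds at most $t\le\theta(Z)$. This proves (i).

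For (ii), note that $\mathbb E|\langle Z,G_l\rangle|\ge\|Z\|_F/\sqrt k$. Consider the supremum, over a class, of the deviation of the average from its mean. By symmetrization, contraction [15] and (6), its expectation is at most $K\sqrt{\theta_0/j}$. It is $\varphi/\sqrt j$-Lipschitz. Apply (G1) with $\tau=\varphi/(4\sqrt k)$. ∎

**Lemma A.2** *Let $\ell=N/k$. With high probability, for all matrices $V$ with $k$ rows and all $W$ of rank at most six,*

$$\|B(W)V\|_F\le K\|W\|_F\big(\|V\|_F+\sqrt\ell\,\|V\|\big).\tag{7}$$

*If moreover $W$ has rank at most three and $p^TWq=0$, then*

$$\|P^\perp B(W)PV\|_F\ge\|W\|_F\big(\tfrac12\|PV\|_F-K\sqrt\ell\,\|V\|\big).\tag{8}$$

*Proof:* For fixed unit $x,y$, the Frobenius distance from $G(x,y)$ to the set $\{M:\|M\|\le3\}$ is 1-Lipschitz with median zero. By (G1), it is at most $K\sqrt\ell$ simultaneously on $1/4$-nets of the spheres. This gives (7) for $G$ on the nets. Bilinearity extends it to all rank-one matrices, and the singular value decomposition extends it to rank six.

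For fixed $W$ with $p^TWq=0$ and $\|W\|_F=1$, the block $P^\perp G(W)P$ has independent $N(0,1/k)$ entries. By (G2), its least singular value is at least $0.8$ with probability above $1/2$. By (G1) and (G4), the block is within Frobenius distance $K\sqrt\ell$ of a matrix with this property, simultaneously for all $W$ in a net of the admissible set of any fixed mesh. If the mesh is small enough, (7) extends the resulting inequality to all admissible $W$, with $0.7$ in place of $0.8$.

Finally, $\|B(W)-G(W)\|\le3t\|W\|_F$ for rank at most six. This error is absorbed in both inequalities. ∎

The *flat factor* of $Z\in\mathcal Z$ is $V=(Z')^{1/2}$, where $Z'$ is obtained from $Z$ by replacing its eigenvalues above $2\|Z\|_F^2$ by zero. Those eigenvalues sum to at most $1/2$, so

$$V^2\preceq Z,\qquad\tfrac12\le\|V\|_F^2\le1,\qquad\sqrt\ell\,\|V\|\le\sqrt2\,\xi(Z),\qquad\|P_r^\perp V\|_F^2\le\frac{\theta(Z)}{\lambda_1-\lambda_{r+1}}.\tag{9}$$

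For a displacement $\delta=(\delta x,\delta y)$, write $\delta\alpha,\delta\beta,\delta w$ for its components and put $d^2=(\delta\alpha)^2+(\delta\beta)^2$. Thus $|\delta|^2=d^2+|\delta w|^2$.

From now on we assume the events of Lemma A.1(i) and Lemma A.2, and that of Lemma A.1(ii) for the matrices $H_i$, $i\in F_x$. The next lemma expresses the curvature of the semidefinite constraint.

**Lemma A.3** *There is $c>0$, depending only on $D$, with the following property. If $z,z'\in\mathcal H$, $f(z),f(z')\le\lambda\le3$ and $\theta(Z),\xi(Z)\le c$, then $\delta=z-z'$ satisfies*

$$|\delta|^2\le K\big[2\lambda-\langle Z,B(z)+B(z')\rangle+d^2\big].$$

*Proof:* Let $M=\lambda I-B(z)$ and $M'=\lambda I-B(z')$, which are positive semidefinite. For a large enough constant $K_1$, each has at most $\ell$ eigenvalues above $K_1$. Indeed, if there are $j$ of them, (7) applied to their spectral projector gives $(K_1-3)\sqrt j\le K(\sqrt j+\sqrt\ell)$.

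Let $\Pi$ project onto the orthogonal complement of these eigenvectors and of the range of $P$. Then $P^\perp-\Pi$ is a projector of rank at most $2\ell$. For the flat factor $V$, we have $\|\Pi MV\|_F^2\le K_1\langle Z,M\rangle$, and likewise for $M'$. With $W=xy^T-x'y'^T$, this gives

$$\|\Pi B(W)V\|_F^2\le2K_1\langle Z,M+M'\rangle.\tag{10}$$

Put $\widetilde W=W-(p^TWq)pq^T$ and $U=B(\widetilde W)$. Then

$$\Pi UV=P^\perp UPV+P^\perp UP^\perp V-(P^\perp-\Pi)UV.$$

Bound the first term by (8) and the second by (7). The third has norm at most $\|U(P^\perp-\Pi)\|_F\|V\|$, to which (7) also applies. By (9),

$$\|\Pi UV\|_F\ge\|\widetilde W\|_F\Big(\tfrac1{2\sqrt2}-K\sqrt{\theta(Z)}-K\xi(Z)\Big)\ge\tfrac14\|\widetilde W\|_F.$$

Since $|p^TWq|\le Kd$ and $\|B(p,q)\|\le3$, (10) yields $\|\widetilde W\|_F^2\le K(\langle Z,M+M'\rangle+d^2)$. Two blocks of $\widetilde W$ are $\beta\,\delta u+\delta\beta\,u'$ and $\alpha\,\delta v+\delta\alpha\,v'$. Hence $|\delta w|^2\le K(\|\widetilde W\|_F^2+d^2)$. ∎

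### A.2 Stationary Points

**Lemma A.4** *Every $z\in\mathcal H_0$ satisfies $|z-z^0|^2\le Kt$ and $f(z)\ge\alpha\beta\lambda_1-Kt$.*

*Proof:* Take $Z=P_r/r$ with $r=\lceil kt^{3/2}\rceil$. By (3) and (G5), $\theta(Z)\le Kt$ and $\xi(Z)^2\le t$. Let $\rho=|z-z^0|$. Lemma A.1(i) and (5) give

$$f(z)\ge\langle Z,B(z)\rangle\ge\alpha\beta\lambda_1-K(t+\sqrt t\rho).$$

Since $f(z)\le f(z^0)\le\lambda_1+t$, it follows that

$$(\alpha-1)^2+(\beta-1)^2\le D(\alpha\beta-1)\le K(t+\sqrt t\rho).$$

Lemma A.3, with $z'=z^0$ and $\lambda=f(z^0)$, now gives $\rho^2\le K(t+\sqrt t\rho)$. Both claims follow. ∎

**Lemma A.5** *Let $z\in\mathcal H_0$ be $\epsilon$-stationary with multiplier $Z$, where $\epsilon\le\sqrt t$. Then $\theta(Z)$, $\xi(Z)^2$ and $\|E_Z\|^2$ are at most $Kt$.*

*Proof:* Let $\zeta=\sqrt{\theta(Z)}+\xi(Z)$. The inequality $\langle Z,B(z)\rangle\ge f(z)-t$, together with (5) and Lemma A.4, gives

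$$\theta(Z)\le K(t+\zeta\sqrt t).$$

For $i\in F_x$, let $g_i=(E_Zy)_i$. Then $|g|\le K\zeta$. Let $x'$ agree with $x$ outside $F_x$, and put $x_i'=-\operatorname{sign}(g_i)/(D\sqrt N)$ on $F_x$. The part of $x$ on $F_x$ has norm at most $K\sqrt t$, so stationarity gives

$$N^{-1/2}\sum_{i\in F_x}|g_i|\le K(\zeta\sqrt t+\sqrt t).$$

The vector $(\langle Z,H_i\rangle)_{i\in F_x}$ is within distance $\|E_Z\||y-q|+t$ of $g$, so it obeys the same bound. Lemma A.1(ii) then gives $\xi(Z)\le K(\sqrt{\theta(Z)}+\zeta\sqrt t+\sqrt t)$. Altogether,

$$\zeta\le K\big(\sqrt t+(\zeta\sqrt t)^{1/2}+\zeta\sqrt t\big).$$

For small $t_0$, this implies $\zeta\le K\sqrt t$. Lemma A.1(i) then bounds $E_Z$. ∎

For such $z,Z$ and any displacement $\delta$, put $a=\langle Z,B(\delta x,y)\rangle$ and $b=\langle Z,B(x,\delta y)\rangle$. Since $1\le\langle Z,A\rangle\le3$, (4) gives

$$\begin{gathered}a^2+b^2\le K|\delta|^2,\qquad d^2\le2(a^2+b^2)+Kt|\delta|^2,\\ |\langle Z,B(\delta x,\delta y)\rangle|\le2d^2+K\sqrt t\,|\delta|^2.\end{gathered}\tag{11}$$

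**Lemma A.6** *In the setting of Lemma A.5, every $z'\in\mathcal H$ with $f(z')\le f(z)$ satisfies $|z'-z|\le K\epsilon$ and $f(z)-f(z')\le K\epsilon^2$.*

*Proof:* Let $\delta=z'-z$ and $\sigma=|\delta|$. By Lemma A.4, $\sigma\le K\sqrt t$. Hence (11) gives $d^2\le K\sqrt t(|a|+|b|+\sigma^2)$. Stationarity gives $a+b\ge|a|+|b|-4\epsilon\sigma$. Expanding $B(z')$, we obtain

$$\langle Z,B(z')\rangle\ge f(z)-\epsilon^2-4\epsilon\sigma+\tfrac12(|a|+|b|)-K\sqrt t\sigma^2.\tag{12}$$

Insert this in Lemma A.3 with $\lambda=f(z)$. For small $t_0$ the coefficient of $|a|+|b|$ is negative, so $\sigma^2\le K(\epsilon^2+\epsilon\sigma+\sqrt t\sigma^2)$. Thus $\sigma\le K\epsilon$, and (12) gives the second claim. ∎

*Proof of Theorem 4.4:* Take $t=t_0$. Then (3) holds if $K_0$ is large. The Gaussian events used above depend only on $G$, so all the lemmas hold simultaneously for the admissible $B$.

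A global minimizer is stationary by Proposition 2.3. By Lemma A.6 with $\epsilon=0$, it coincides with every stationary point in $\mathcal H_0$.

The iterates stay in $\mathcal H_0$. For one step, let $\epsilon=3L|z^+-z|$. If $\epsilon\le\sqrt t$, Lemma A.6 gives $f(z^+)-\lambda^*\le K\epsilon^2$. Otherwise Lemma A.4 gives $f(z^+)-\lambda^*\le Kt\le K\epsilon^2$. In both cases, Proposition 2.3 yields

$$f(z^+)-\lambda^*\le KL\big(f(z)-f(z^+)\big),$$

which is the stated contraction. Finally, (7) gives $\|B_{ij}\|\le K(1+\sqrt\ell)\le KN^{1/4}$, and this bounds $L$. ∎

### A.3 Exactness of the Relaxation

In the rest of the paper, $B=G$, $N/D\le k\le DN$, and $t=(N/k^2)^{2/5}$, which is of order $N^{-2/5}$. Lemma A.6 again gives a unique minimizer $z^*$. By (7) and (G2), with high probability

$$\|G(W)\|\le K\|W\|_F\ \text{ if }\operatorname{rank}W\le6,\qquad\|G(W)\|_F\le K\sqrt N\|W\|_F\ \text{ for all }W.\tag{13}$$

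Lemma A.3 cannot be applied to a functional $\mathcal L$, because its projector depends on $z$. We replace it by polynomial inequalities. Write $\phi\le_{\rm sos}\psi$ if $\psi-\phi$ is a sum of squares. The next lemma is the tensor estimate of Hopkins, Shi and Steurer [10], in a form that allows correlated coefficients.

**Lemma A.7** *Let $\chi_l(w)=w^TU_lw$ for $l=1,\dots,N$. Suppose the entries of all the $U_l$ form a centered Gaussian vector with covariance $\preceq\sigma^2I$. With high probability, $\sum_l\chi_l^2\le_{\rm sos}\nu|w|^4$ for some $\nu\lesssim\sigma^2N^{3/2}$.*

*Proof:* Suppose first that the covariance equals $\sigma^2I$. Then

$$\sum_l\chi_l^2=N\sigma^2|w|^4+(w\otimes w)^T\sum_l\big(U_l\otimes U_l-\mathbb E\,U_l\otimes U_l\big)(w\otimes w).$$

By (G3), the least admissible $\nu$ has expectation $\lesssim\sigma^2N^{3/2}$.

This least $\nu$ is a convex function of the coefficients. A Gaussian vector of smaller covariance is a conditional expectation of one with covariance $\sigma^2I$. Jensen's and Markov's inequalities finish the proof. ∎

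The multiplier depends on all the data, so we also need an estimate that is uniform in $Z$.

**Lemma A.8** *With high probability, for all $Z\succeq0$ with $\operatorname{tr}Z\le1$,*

$$\langle Z,C(uv^T)^2\rangle\le_{\rm sos}K(1+\sqrt N\|Z\|_F)|w|^4.$$

*Proof:* For symmetric $U,U',Z$, define the trilinear form

$$\Psi(U,U',Z)=\sum_{i,i',j,j'}U_{ii'}U'_{jj'}\operatorname{tr}(ZC_{ij}C_{i'j'})-(1+1/k)\operatorname{tr}U\operatorname{tr}U'\operatorname{tr}Z.$$

Fix arguments of Frobenius norm one. Let $(\mu_i,u_i)$ and $(\mu_j',v_j)$ be the eigenpairs of $U$ and $U'$. The matrices $C'_{ij}=C(u_iv_j^T)$ are independent GOE matrices, and

$$\Psi=\sum_{i,j}\mu_i\mu_j'\big(\langle Z,C_{ij}'^2\rangle-\mathbb E\langle Z,C_{ij}'^2\rangle\big).$$

The gradient with respect to $C'_{ij}$ is $\mu_i\mu_j'(ZC'_{ij}+C'_{ij}Z)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi\le K/k$. Moreover, $\Psi$ is $K$-Lipschitz on the convex set $\Omega$ of data with $\|C(uv^T)\|\le K|u||v|$ for all $u,v$. By (13), $\Omega$ has high probability.

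Extend $\Psi$ from $\Omega$ with the same Lipschitz constant. The extension has median in $[-1,1]$. Apply (G1) with $\tau=K\sqrt N$, and take a union bound over $1/4$-nets of the three spheres, which contain at most $9^{n^2+m^2+k^2}$ triples. With high probability,

$$|\Psi(U,U',Z)|\le K\sqrt N\|U\|_F\|U'\|_F\|Z\|_F\quad\text{for all }U,U',Z.$$

For fixed $Z$, the expression $K\sqrt N\|Z\|_F(\|U\|_F^2+\|U'\|_F^2)-\Psi$ is therefore a nonnegative quadratic form in $(U,U')$, hence a sum of squares. Substitute $U=uu^T$ and $U'=vv^T$. ∎

Let $r$ be either $r_1=\lceil N^{7/13}\rceil$ or $r_2=\lceil N^{2/5}\log N\rceil$, and put

$$T(w)=P_r^\perp H(w)P_r.$$

Its nonzero columns are $\mathbf g_1w,\dots,\mathbf g_rw$, where the $\mathbf g_i$ are independent $(k-r)\times N$ matrices with $N(0,1/k)$ entries. By (G2), (G3) and Markov's inequality, with high probability

$$\tfrac1r\langle T(w),T(w')\rangle=w^T\Sigma w',\qquad\|\Sigma-I\|=o(1),\tag{14}$$
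$$\tfrac1rT(w)T(w)^T=\tfrac{|w|^2}kP_r^\perp+\Gamma(w\otimes w),\qquad\|\Gamma\|\lesssim r^{-1/2}.\tag{15}$$

Here $\Gamma=r^{-1}\sum_i(\mathbf g_i\otimes\mathbf g_i-\mathbb E\,\mathbf g_i\otimes\mathbf g_i)$, viewed as a map between Euclidean spaces. Define the quadratic forms

$$\chi_l(w)=\langle\Gamma(w\otimes w),H_l\rangle,\qquad\chi_l'(w)=\tfrac1r\langle P_r^\perp H_lP_r,C(uv^T)\rangle.$$

The blocks $P_r^\perp H_lP_r^\perp$ and the matrices $C_{ij}$ are independent of the $\mathbf g_i$. Conditionally on the $\mathbf g_i$, each of the two families therefore has Gaussian coefficients with covariance $\lesssim(rk)^{-1}I$. By Lemma A.7, with high probability

$$\sum_l\big(\chi_l(w)^2+\chi_l'(w)^2\big)\le_{\rm sos}\nu|w|^4,\qquad\nu\lesssim\sqrt N/r.\tag{16}$$

Now let $\mathcal L\in\mathcal R(\lambda,R)$ with $\lambda\le4$ and $R\le R_0\le K$. Fix a base point $z^\circ\in\mathcal H$ with $|z^\circ-z^0|^2\le R$, and put

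$$\delta=z-z^\circ,\qquad S=\mathcal L|\delta|^2,\qquad T=T(\delta w),\qquad M=\lambda I-B(z).$$

By (L1), $\mathcal L$ satisfies the Cauchy–Schwarz inequality for polynomials of degree at most two. It also preserves inequalities between quadratic forms in such polynomials. Since $|\delta|^2\le_{\rm sos}2|z-z^0|^2+2R$, (L2) gives

$$\mathcal L(|\delta|^2\phi^2)\le4R\,\mathcal L\phi^2\ \text{ for affine }\phi,\qquad S\le4R,\qquad\mathcal L|\delta|^4\le4RS.\tag{17}$$

Write $\Delta=B(z)-B(z^\circ)=\pi A+H(\omega)+C(\Xi)$, where

$$\pi=\alpha\,\delta\beta+\beta^\circ\delta\alpha,\qquad\Xi=u\,\delta v^T+\delta u\,(v^\circ)^T,$$
$$\omega=\delta w+\big((\beta-1)\delta u+\delta\beta\,u^\circ,\ (\alpha-1)\delta v+\delta\alpha\,v^\circ\big).$$

Because $|z-z^0|^2=(\alpha-1)^2+(\beta-1)^2+|w|^2$, the ball constraint in (L2) gives

$$\mathcal L\pi^2\le K\mathcal Ld^2,\qquad\mathcal L|\omega-\delta w|^2+\mathcal L\|\Xi\|_F^2\le KRS,\qquad\mathcal L|\omega|^2\le KS.\tag{18}$$

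**Lemma A.9** $\ \frac1r\mathcal L\operatorname{tr}(T^TMT)\lesssim(1+R\sqrt{N/r})\,S$.

*Proof:* We have $M=(\lambda I-B(z^\circ))-\Delta$. By (13) and (14), the constant matrix contributes at most $KS$.

The quadratic form $\frac1r\operatorname{tr}(T^TAT)$ lies between $\pm K|\delta|^2$, so its square is $\le_{\rm sos}K|\delta|^4$. By (17) and (18), the term $\pi A$ contributes at most $KS$.

By (15), the remaining contribution is, up to sign,

$$\mathcal L\Big[\tfrac{|\delta w|^2}k\langle P_r^\perp,H(\omega)+C(\Xi)\rangle+\sum_l\omega_l\chi_l(\delta w)+\langle\Gamma(\delta w\otimes\delta w),C(\Xi)\rangle\Big].$$

We bound the three terms using (17), (18) and Cauchy–Schwarz.

- By (13), the first is $|\delta w|^2$ times a linear form of norm at most $K$ in $(\omega,\Xi)$. It contributes at most $KS$.
- By (16), the second contributes at most $\mathcal L|\omega|^2+\nu\mathcal L|\delta|^4\lesssim(1+R\sqrt N/r)S$.
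- By (13) and (15), the third is a bilinear form of norm $\lesssim\sqrt{N/r}$ in $\delta w\otimes\delta w$ and $\Xi$. It contributes $\lesssim\sqrt{N/r}\,RS$. ∎

**Proposition A.10** *With high probability, $R_{j+1}\lesssim N^{-4/13}+N^{-1/13}R_j$ for $j=0,\dots,3$. Consequently $R_4\lesssim N^{-4/13}$.*

*Proof:* Take $z^\circ=z^0$, $r=r_1$, $R=R_j$ and $\lambda=f(z^0)=\lambda_1$. Then $\delta w=w$ and $\omega=(\beta u,\alpha v)$. Apply (L3) to the columns of $P_r+\eta T$, for $\eta>0$. Since $\lambda I-A$ is diagonal, we obtain

$$0\le\mathcal L\langle Z,M\rangle-\tfrac{2\eta}r\mathcal L\langle T,\Delta\rangle+\tfrac{\eta^2}r\mathcal L\operatorname{tr}(T^TMT),\qquad Z=P_r/r.\tag{19}$$

This $Z$ depends only on $A$. Hence (G2) gives $\|E_Z\|\le Kr^{-1/2}$ with high probability. Also $p^TE_Zq=0$, and (G5) gives $\langle Z,A\rangle\ge\lambda_1-KN^{-4/13}\ge1$.

By (L2), applied to $(\alpha-1)(\beta-1)$, $(\alpha-1)(D-\alpha)$ and $(\beta-1)(D-\beta)$, we have $\mathcal L(\alpha\beta-1)\ge\mathcal Ld^2/D$. Therefore

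$$\mathcal L\langle Z,M\rangle\le KN^{-4/13}-\mathcal Ld^2/D+KN^{-7/26}\sqrt S.$$

Next,

$$\tfrac1r\langle T,\Delta\rangle=w^T\Sigma\omega+\sum_lw_l\chi_l'(w).$$

By (L2), $\mathcal L(w^T\omega)\ge\mathcal L|w|^2$. Since $\nu\lesssim N^{-1/26}$, (14) and (16)–(18) give

$$\tfrac1r\mathcal L\langle T,\Delta\rangle\ge\mathcal L|w|^2-o(1)S.$$

By Lemma A.9, the last term of (19) is at most $\eta^2\Theta S$, where we may take $2D\le\Theta\lesssim1+N^{3/13}R$. With $\eta=1/\Theta$, (19) becomes

$$(1-o(1))\,S/\Theta\le KN^{-4/13}+KN^{-7/26}\sqrt S.$$

Hence $S\le K(\Theta N^{-4/13}+\Theta^2N^{-7/13})\lesssim\Theta N^{-4/13}$, because $\Theta\lesssim N^{3/13}$. This is the claimed recursion. ∎

*Proof of Theorem 4.2:* Take $z^\circ=z^*$, $r=r_2$ and $R=R_4$. This base point is admissible because the cuts are valid on $\mathcal H_0$. By Proposition A.10,

$$N^{3/10}R\lesssim N^{-1/130}.\tag{20}$$

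Let $Z$ be a multiplier of the stationary point $z^*$, and let $V$ be its flat factor. Lemma A.5, (9) and (G5) give

$$\|Z\|_F^2+\|V\|^2\le KN^{-2/5},\qquad\|P_r^\perp V\|_F=o(1).\tag{21}$$

Suppose first that $\mu=\lambda-\lambda^*\in[0,1]$, and let $\mathcal L\in\mathcal R(\lambda,R)$. The range of $Z$ lies in the top eigenspace of $B(z^*)$, so $MV=\mu V-\Delta V$. Apply (L3) to the columns of $(I+\eta T)V$ and of $(Z-V^2)^{1/2}$. This gives

$$0\le\mathcal L\langle Z,M\rangle+2\eta\mu\,\mathcal L\langle TV,V\rangle-2\eta\,\mathcal L\langle TV,\Delta V\rangle+\eta^2\mathcal L\langle TV,MTV\rangle.\tag{22}$$

We estimate the four terms in turn.

*First term.* The affine functions $a,b$ in (11) are nonnegative on $\mathcal H$, and

$$\mathcal L\langle Z,M\rangle\le\mu-\mathcal L(a+b)+2\mathcal Ld^2+K\sqrt tS.$$

By (11) and (17), $\mathcal La^4\le KR\,\mathcal La^2$, and hence $\mathcal La^3\le K\sqrt R\,\mathcal La^2$. Condition (L2) with $\psi=a$ gives $(\mathcal La^2)^2\le\mathcal La\cdot\mathcal La^3$. Thus $\mathcal La^2\le K\sqrt R\,\mathcal La$, and the same holds for $b$. By (11),

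$$\mathcal Ld^2\le K\sqrt R\,\mathcal L(a+b)+KtS.\tag{23}$$

*Second term.* By (13), $\mathcal L\|TV\|_F^2\le KS$. So $|\mathcal L\langle TV,V\rangle|\le K$.

*Third term.* We have $H(w)=G(uq^T+pv^T)$. Apply (8) to the matrix $P_rV$ and use (9) and (21). This gives $\|T(w)V\|_F\ge|w|/3$ for all $w$. Consequently, as quadratic forms in $w$,

$$\langle T(w)V,H(w)V\rangle=\|T(w)V\|_F^2+\langle T(w)V,H(w)P_r^\perp V\rangle\ge|w|^2/10.$$

The rest of $\Delta$ is

$$\Delta'=\Delta-H(\delta w)=\pi A+H(\omega-\delta w)+C\big(u^*\delta v^T+\delta u\,(v^*)^T\big)+C(\delta u\,\delta v^T).$$

Use (13), (18) and $|w^*|^2\le R$ for the first three summands. For the last, use Lemma A.8 with $V^2$, together with (17) and (21). By (20), we get

$$\mathcal L\|\Delta'V\|_F^2\le K\mathcal Ld^2+KN^{3/10}RS\le K\mathcal Ld^2+o(1)S.$$

Since $\mathcal L|\delta w|^2=S-\mathcal Ld^2$, Cauchy–Schwarz now gives

$$\mathcal L\langle TV,\Delta V\rangle\ge S/20-K\mathcal Ld^2.$$

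*Fourth term.* Apply (L3) to the columns of $T(\|V\|^2I-V^2)^{1/2}$. This gives

$$\mathcal L\langle TV,MTV\rangle\le\|V\|^2\,\mathcal L\operatorname{tr}(T^TMT).$$

Here $r\|V\|^2\le K\log N$. By Lemma A.9 and (20), the right side is at most $\Theta S$, with $1\le\Theta\lesssim1$.

*Conclusion.* Choose $\eta=1/(20\Theta)$ in (22) and use (23). We obtain

$$(\eta/20-K\sqrt t)\,S+(1-K\sqrt R)\,\mathcal L(a+b)\le K\mu.$$

Both $t$ and $R$ are polynomially small, while $1/\eta\lesssim1$ and $\mathcal L(a+b)\ge0$. Hence $S\lesssim\mu$. For $\mu>1$ the same bound follows from $S\le4R$.

Suppose $\mathcal L\in\mathcal R(\lambda,R)$ for some $\lambda<\lambda^*$. Then also $\mathcal L\in\mathcal R(\lambda^*,R)$, so $S=0$ and $\mathcal LB(z)=B(z^*)$. Condition (L3) with constant vectors gives $\lambda\ge\lambda^*$, a contradiction. The converse implication was shown in Section 3.

Finally, in Algorithm 3.1 we now have $LB\le\lambda^*\le\lambda^+$, and the length of this interval, initially polynomial in $N$, halves at each step. The function $f$ is $K$-Lipschitz on $\mathcal H$ by (13), and $|\hat z-z^*|^2\lesssim\lambda^+-LB$. The bound on the number of SDPs follows. ∎

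### A.4 Cuts for the Bilinear Terms Alone

*Proof of Theorem 4.3:* Apply Lemma A.1(ii) to the family $\{C_{ij}:i\in I,\ j\in J\}$, for every $I\subseteq F_x$ and $J\subseteq F_y$ of size at least $N/(4D)$. There are at most $2^N$ such pairs, so all these estimates hold together with high probability. Since $\|Z\|_F\ge k^{-1/2}$, no $Z\in\mathcal Z$ with $\theta(Z)\le K\sqrt t$ is orthogonal to all the members of one of these families.

By Lemma A.4, all but $KtN$ of the coordinates of $z^*$ in $F_x\cup F_y$ are interior to their intervals. Call the sets of these interior coordinates $F_x^*$ and $F_y^*$. Each has at least $N/(2D)$ elements.

Let $\mathcal H'$ be a member of the cover that contains $z^*$. By the minimax theorem, some $Z\in\mathcal Z$ satisfies $\langle Z,B(z)\rangle\ge\lambda^*$ on $\mathcal H'$, necessarily with equality at $z^*$. By (13) and Lemma A.4, $\theta(Z)\le K\sqrt t$.

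Suppose that $z^*$ is interior to $\mathcal H'$ in the coordinates $i\in F_x^*$ and $j\in F_y^*$. A biaffine function of these two coordinates then has an interior minimum, so its mixed coefficient $\langle Z,C_{ij}\rangle$ is zero. By the first paragraph, one of $F_x^*,F_y^*$ contains fewer than $N/(4D)$ such coordinates. Hence $z^*$ lies at an endpoint of $\mathcal H'$ in at least $N/(4D)$ coordinates of $F_x^*\cup F_y^*$.

Now move $z^*$ by $\pm\tau$ in each coordinate of $F_x^*\cup F_y^*$. For small $\tau>0$, all the resulting points lie in $\mathcal H$, and they are covered only by members that contain $z^*$. Each such member contains at most a fraction $2^{-N/(4D)}$ of them. ∎
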